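# A Short Proof of the Minimax Detection Rate in Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kotekal and Gao determined the nonasymptotic minimax separation rate for detecting a sparse additive signal whose components lie in an arbitrary reproducing kernel Hilbert space. Their upper bound treats three regimes separately and rests on a delicate study of thresholded $\chi^2$ variables. We prove their theorem in full with one explicit statistic, a sum of exponentials of $\chi^2$ variables. Its analysis takes about a page and is the same in all three regimes. It uses a Gaussian integral, the inequalities of Markov and Chebyshev, and the AM–GM inequality. A single prior gives the matching lower bound. A variant of the statistic also attains their rate for unknown sparsity.

## 1 Introduction

A sparse additive model lets a few of many covariates act on a response, each through its own nonlinear function. The most basic question about such a model is whether any covariate acts at all. Suppose we observe

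$$dY_x=f(x)\,dx+\frac1{\sqrt n}\,dB_x,\qquad x\in[0,1]^p, \tag{1}$$

where $f(x)=\sum_{j\in S}f_j(x_j)$, the unknown set $S$ has at most $s$ elements, and each $f_j$ is in the unit ball of a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Writing $\mathcal F_s$ for this class of signals, we wish to test

$$H_0:f\equiv0\qquad\text{against}\qquad H_1:f\in\mathcal F_s,\ \|f\|_2\ge\varepsilon. \tag{2}$$

Ingster and Lepski [7] and Gayraud and Ingster [6] studied problems of this kind asymptotically for Sobolev spaces. The nonasymptotic theory goes back to Baraud [1], who treated ellipsoids and sparse vectors. Collier, Comminges and Tsybakov [5] obtained the exact rate for sparse vectors using a thresholded sum of squares. The main result of Kotekal and Gao [9] is the minimax separation rate of (2) for every $p,s,n$ and $\mathcal H$. It is restated as Theorem 1 below.

The difficulty in [9] lies in the upper bound. Once each component is truncated to $d$ coefficients, one must detect $s$ noncentral variables among $p$ independent $\chi^2_d$ variables. Kotekal and Gao use a $\chi^2$ test in the dense regime and two thresholded tests in the "bulk" and "tail" regimes. They therefore need the mean, variance and moment generating function of a thresholded, conditionally centered $\chi_d^2$ variable, uniformly in $d$ and in the threshold. These estimates fill two appendices with some twenty auxiliary statements, and they rely on Temme's uniform expansion of the incomplete gamma function [10].

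A recent general theorem of Zheng and Wang [12, Theorem 1] offers another route. Applied to one signed $d\times s$ block in a $d\times p$ array, it characterizes the rate of the truncated problem by an overlap equation. Their test is defined through a prior that maximizes the Hellinger affinity. Its analysis combines a Gaussian reverse Hölder inequality with a separating functional on moment tensors.

The contribution of this paper is an elementary proof that needs neither set of tools. We exponentiate the $\chi^2$ variables and add them. The inactive terms have an explicit variance. The AM–GM inequality bounds the active terms from below by a function of a single noncentral $\chi^2$ variable, which depends on the signal only through its total energy.

Several ingredients are borrowed.

- Truncation is standard [1, 9].
- The lower bound is the second moment argument of [1, 5, 8, 9], arranged so that no cases arise.
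- Our summands are likelihood ratios for an inflated Gaussian variance. Sums of likelihood ratios are classical test statistics [4, 8], and variance inflation appears in the change-point scores of Chan [2] and Chan and Chen [3], which build on Xie and Siegmund [11].
- Convexity is also used in [12], on the overlap equation, to compare unequal amplitudes with equal ones.

What we believe to be new is the tuning of the inflation to $d$ and $\log(1+p/s^2)$, and the AM–GM analysis showing that this one statistic attains the rate.

### 1.1 Notation

We write $[p]=\{1,\dots,p\}$, and use $\vee$ and $\wedge$ for maximum and minimum. We set $\log_+x=0\vee\log x$. The Euclidean norm is $\|\cdot\|$, and the Frobenius norm and inner product carry the subscript $F$. A supremum of probabilities over an empty set is zero. Bernoulli's inequality states, for $x\ge0$, that $(1+x)^y\ge1+xy$ if $y\ge1$, and that the reverse holds if $0\le y\le1$.

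### 1.2 Setup

#### 1.2.1 Parameter space

The setting is that of [9]. The components are centered, so we take $\mathcal H$ to consist of functions with integral zero. Its Mercer eigenfunctions $\psi_k$ are centered and orthonormal in $L^2([0,1])$. The eigenvalues satisfy $1=\mu_1\ge\mu_2\ge\dots\ge0$ and $\mu_k\to0$.

Put $\theta_{k,j}=\int_0^1f_j\psi_k$. The functions $x\mapsto\psi_k(x_j)$ are orthonormal on $[0,1]^p$, so the variables

$$X_{k,j}=\int\psi_k(x_j)\,dY_x\sim N(\theta_{k,j},1/n)$$

are independent. We identify $f$ with the matrix $\Theta=(\theta_{k,j})\in\mathbb R^{\mathbb N\times p}$, so that $\|f\|_2=\|\Theta\|_F$. Then $f\in\mathcal F_s$ means that $\Theta$ has at most $s$ nonzero columns and that $\sum_k\theta_{k,j}^2/\mu_k\le1$ for every $j$, with $\theta_{k,j}=0$ whenever $\mu_k=0$. In particular, for every integer $d\ge0$,

$$\sum_{j=1}^p\sum_{k>d}\theta_{k,j}^2\le s\mu_{d+1}\qquad\text{for all }f\in\mathcal F_s. \tag{3}$$

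#### 1.2.2 Problem

The risk of a test $\varphi$ at separation $\varepsilon$ is

$$\mathcal R(\varphi,\varepsilon)=P_0\{\varphi=1\}+\sup_{f\in\mathcal F_s,\ \|f\|_2\ge\varepsilon}P_f\{\varphi=0\}.$$

The minimax risk $\mathcal R(\varepsilon)=\inf_\varphi\mathcal R(\varphi,\varepsilon)$ is nonincreasing in $\varepsilon$.

**Definition 1.** A quantity $\varepsilon^*$ is the *minimax separation rate* if, for each $\eta\in(0,1)$, there are $c_\eta,C_\eta>0$ depending on $\eta$ alone such that $\mathcal R(C\varepsilon^*)\le\eta$ for all $C>C_\eta$ and $\mathcal R(c\varepsilon^*)\ge1-\eta$ for all $0<c<c_\eta$.

## 2 Minimax rates

We first state the theorem. Section 2.1 puts the rate in a convenient form, and Sections 2.2 and 2.3 state the two bounds. Throughout, $1\le s\le p$ are integers, $n>0$, and

$$L=\log\Big(1+\frac p{s^2}\Big),\qquad \Gamma_{\mathcal H}=\max_{\nu\in\mathbb N}\Big\{\mu_\nu\wedge\frac{\sqrt{\nu L}}n\Big\}.$$

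**Theorem 1** (Kotekal and Gao [9]). *For all $p,s,n$ and $\mathcal H$, the minimax separation rate of (2) is given by*

$$(\varepsilon^*)^2=s\wedge\Big(\frac{s\log_+(p/s^2)}n+s\,\Gamma_{\mathcal H}\Big). \tag{4}$$

The theorem follows at once from Lemma 1 and Propositions 1 and 2 below, with $c_\eta=\eta/\sqrt2$ and $C_\eta=22\,\eta^{-1/4}$.

### 2.1 Preliminaries

All the terms of (4) can be absorbed into one maximum. Define

$$r_\nu=L\vee\sqrt{\nu L},\qquad \rho=\max_{\nu\in\mathbb N}\Big\{\mu_\nu\wedge\frac{r_\nu}n\Big\}\in(0,1]. \tag{5}$$

The maximum is attained because $\mu_\nu\to0$.

**Lemma 1.** *The quantity in (4) satisfies $s\rho/4\le(\varepsilon^*)^2\le2s\rho$.*

### 2.2 Lower bound

**Proposition 1.** *If $0<c\le1$, then $\mathcal R(c\sqrt{s\rho})\ge1-c$.*

The prior puts random signs in the first $\nu$ rows of $s$ random columns, where $\nu$ is a maximizer in (5). The proposition covers both lower bounds in Section 2.3 of [9]. If $L\le n/2$, then $s\rho$ is exactly the squared rate in their Theorem 1. If $L\ge\kappa n$, then $s\rho\ge(1\wedge\kappa)s$, which is their trivial regime.

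### 2.3 Upper bound

By (3) with $d=0$, every $f\in\mathcal F_s$ has $\|f\|_2^2\le s$. So if $\rho=1$, the alternative at separation $C\sqrt{s\rho}$ is empty for $C>1$, and we take $\varphi\equiv0$.

If $\rho<1$, let $d\ge1$ be the last index with $\mu_d>\rho$. Since $\mu_d\wedge(r_d/n)\le\rho$, we have

$$\mu_{d+1}\le\rho\qquad\text{and}\qquad r_d\le n\rho. \tag{6}$$

The vectors $Z_j=\sqrt n\,(X_{k,j})_{k\le d}$ are independent, and $Z_j\sim N(m_j,I_d)$ with $m_j=\sqrt n\,(\theta_{k,j})_{k\le d}$. Set

$$W_j=(1-t)^{d/2}\exp\Big(\frac t2\|Z_j\|^2\Big),\qquad t=\frac L{4r_d}. \tag{7}$$

This is the likelihood ratio of $N(0,(1-t)^{-1}I_d)$ to $N(0,I_d)$. Our test is

$$\varphi=\mathbf 1\Big\{\sum_{j=1}^p(W_j-1)\ge\frac{Kp}s\Big\}. \tag{8}$$

**Proposition 2.** *Let $\eta\in(0,1)$ and $K=\sqrt{3/\eta}$. Then $\mathcal R(\varphi,C\sqrt{s\rho})\le\eta$ for all $C\ge11\,\eta^{-1/4}$.*

The proof uses only the following two properties of the $W_j$.

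**Lemma 2.** *Let $d\in\mathbb N$ and $L>0$ be arbitrary, and put $r_d=L\vee\sqrt{dL}$. Define $W_j$ by (7) from independent vectors $Z_j\sim N(m_j,I_d)$.*

*(i) If $m_j=0$, then $EW_j=1$ and $\operatorname{Var}W_j\le e^L-1$.*

*(ii) If $K\ge1$, $|S|=s$ and $\sum_{j\in S}\|m_j\|^2\ge60Ksr_d$, then*

$$P\Big\{\prod_{j\in S}W_j<e^{2KsL}\Big\}\le e^{-2KsL}.$$

The lemma explains the value of $L$. By (i), the inactive columns contribute noise of order at most $\sqrt{p(e^L-1)}$. By (ii) and AM–GM, the active columns contribute a large multiple of $s(e^L-1)$. These two scales agree exactly when $e^L-1=p/s^2$.

The variance of $W_j$ under the alternative can be far larger than its squared mean. Passing to the product means that this variance never has to be controlled. It also removes any need to sort the active columns into weak and strong ones.

### 2.4 Special cases

The regimes of [9] appear only in the value $t=\frac14\big(1\wedge\sqrt{L/d}\big)$. In the tail regime $L\ge d$, it is constant. In the bulk regime $L\le d$, it decreases with $d$. In the dense regime $L$ is small, and the linearization of $W_j-1$ in $t$ is $\frac t2(\|Z_j\|^2-d)$, the summand of the usual $\chi^2$ test.

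The ellipsoid constraint enters the upper bound only through (3). With $d=1$, the same proof shows that (8) detects arbitrary $s$-sparse vectors at squared separation of order $s(L\vee\sqrt L)/n$, which is the testing rate of [5].

## 3 Adaptation

Kotekal and Gao use their thresholding estimates once more, to build a test that does not know $s$ [9, Theorem 3]. Lemma 2 replaces those estimates there as well. This section is not needed for Theorem 1.

### 3.1 Preliminaries

The following quantities are from [9]. For $a\ge1$, let $\nu_{\mathcal H}(s,a)$ be the least $\nu\in\mathbb N$ with $n\mu_\nu\le\sqrt{\nu\log(1+pa/s^2)}$. Let $\mathscr V_a$ be the set obtained by rounding each $\nu_{\mathcal H}(s,a)$, $s\in[p]$, up to a power of two. From now on we fix

$$a=\mathscr A_{\mathcal H}:=\sup\{a'\ge1:\log(e|\mathscr V_{a'}|)\ge a'\}.$$

With $L_s=\log(1+pa/s^2)$ and $\nu_s=\nu_{\mathcal H}(s,a)$, their adaptive rate is

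$$\tau_s^2=\frac sn\Big(L_s\vee\sqrt{\nu_sL_s}\Big).$$

### 3.2 Upper bound

Scanning over a grid calls for exponentially small Type I errors. We therefore replace the sum in (8) by a mixture likelihood ratio, in the manner of [2, 3, 11]:

$$\Lambda_{d,s}=\prod_{j=1}^p\Big(1+\frac s{2p}(W_j-1)\Big).$$

Here $W_j$ is given by (7) with truncation level $d$ and with $L_s$ in place of $L$. Let $\mathscr S$ consist of $p$ and those powers of two in $[p]$ that are smaller than $2\sqrt{pa}$.

**Theorem 2.** *Let $\eta\in(0,1)$ and $K=1+\log(9/\eta)$. Let $\varphi$ reject when $\log\Lambda_{d,s}\ge K(a+L_s)$ for some $(d,s)\in\mathscr V_a\times\mathscr S$. If $C\ge\sqrt{1441K}$, then*

$$P_0\{\varphi=1\}+\max_{s^*\in[p]}\ \sup_{f\in\mathcal F_{s^*},\ \|f\|_2\ge C\tau_{s^*}}P_f\{\varphi=0\}\le\eta.$$

## 4 Discussion

The thresholded statistic of [5] was designed to estimate the squared norm of the signal, so it must be accurate on both sides of its mean. A test statistic only has to be large under the alternative. The statistic in (8) gives up estimation, and a one-sided convexity bound then suffices for its analysis.

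We recover the separation rates of [9] with different tests, and make no claim about the thresholded tests themselves. We also do not revisit the adaptive lower bound or the results on unknown smoothness in [9], whose proofs do not use the thresholding estimates. Our constants are explicit but not optimized.

## 5 Proofs

### 5.1 Minimax upper bound

**Proof of Lemma 2.** Completing the square gives, for $Z\sim N(m,I_d)$ and $u<1$,

$$Ee^{u\|Z\|^2/2}=(1-u)^{-d/2}\exp\Big(\frac{u\|m\|^2}{2(1-u)}\Big).$$

Since $r_d\ge L$ and $r_d^2\ge dL$, we have $t\le1/4$ and $dt^2\le L$.

(i) Taking $u=t$ gives $EW_j=1$. Taking $u=2t$ gives

$$EW_j^2=\Big(1+\frac{t^2}{1-2t}\Big)^{d/2}\le(1+2t^2)^{d/2}\le e^L.$$

(ii) Take $u=-t$. Since $(1-t^2)^{-1}\le1+2t^2$ and $2(1+t)\le3$,

$$EW_j^{-1}=(1-t^2)^{-d/2}\exp\Big(-\frac{t\|m_j\|^2}{2(1+t)}\Big)\le\exp\Big(L-\frac{L\|m_j\|^2}{12r_d}\Big).$$

By independence, $E\prod_{j\in S}W_j^{-1}\le e^{(1-5K)sL}\le e^{-4KsL}$. The claim follows from Markov's inequality. $\square$

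**Proof of Proposition 2.** The case $\rho=1$ was settled in Section 2.3, so let $\rho<1$.

*Type I error.* Let $J\subset[p]$ be any set of columns with $m_j=0$. By Lemma 2(i), the sum $\sum_{j\in J}(W_j-1)$ has mean zero and variance at most $p(e^L-1)=p^2/s^2$. Chebyshev's inequality gives

$$P\Big\{\Big|\sum_{j\in J}(W_j-1)\Big|\ge\frac{Kp}s\Big\}\le\frac1{K^2}. \tag{9}$$

With $J=[p]$, this bounds the Type I error by $K^{-2}$.

*Type II error.* Let $f\in\mathcal F_s$ satisfy $\|f\|_2^2\ge C^2s\rho$. Choose a set $S$ of exactly $s$ columns containing all the nonzero ones. Since $C^2\ge61K$ and $K\ge1$, (3) and (6) give

$$\sum_{j\in S}\|m_j\|^2\ge n\big(\|f\|_2^2-s\mu_{d+1}\big)\ge(C^2-1)\,sn\rho\ge60Ksr_d.$$

Moreover,

$$e^{sL}=(1+p/s^2)^s\ge1+p/s\ge2. \tag{10}$$

By Lemma 2(ii), we therefore have $\prod_{j\in S}W_j\ge e^{2KsL}$ except with probability at most $4^{-K}\le K^{-2}$. When this holds, the AM–GM and Bernoulli inequalities yield

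$$\sum_{j\in S}(W_j-1)\ \ge\ s\Big(\prod_{j\in S}W_j\Big)^{1/s}-s\ \ge\ s\Big(1+\frac p{s^2}\Big)^{2K}-s\ \ge\ \frac{2Kp}s.$$

By (9), the sum over $j\notin S$ exceeds $-Kp/s$ except with probability at most $K^{-2}$. Outside these two exceptional events, the test rejects. The total risk is thus at most $3K^{-2}=\eta$. $\square$

### 5.2 Minimax lower bound

**Proof of Proposition 1.** Let $\nu$ attain the maximum in (5), so that $\rho\le\mu_\nu$ and $n\rho\le r_\nu$. Put $b=c\sqrt{\rho/\nu}$. Draw $S$ uniformly among the subsets of $[p]$ of size $s$. For $k\le\nu$ and $j\in S$, set $\theta_{k,j}=\pm b$ with independent fair signs, and set all other entries to zero. Then

$$\|\Theta\|_F^2=c^2s\rho\qquad\text{and}\qquad\sum_k\frac{\theta_{k,j}^2}{\mu_k}\le\frac{c^2\rho}{\mu_\nu}\le1,$$

so $\Theta$ always lies in the alternative.

In the model (1), $dP_\Theta/dP_0=\exp\big(n\langle\Theta,X\rangle_F-n\|\Theta\|_F^2/2\big)$. Let $\ell$ be the average of this ratio over the prior. Every test $\varphi$ has risk at least

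$$E_0\varphi+E_0[\ell(1-\varphi)]\ \ge\ 1-\tfrac12E_0|\ell-1|\ \ge\ 1-\tfrac12\sqrt{E_0\ell^2-1}. \tag{11}$$

Let $(\Theta',S')$ be an independent copy of $(\Theta,S)$. Integrating first over the noise and then over the signs gives

$$E_0\ell^2=Ee^{n\langle\Theta,\Theta'\rangle_F}=E\big[\cosh(nb^2)^{\nu|S\cap S'|}\big].$$

We have $nb^2\le c^2r_\nu/\nu$, and $\log\cosh y\le y\wedge y^2$ for $y\ge0$. Since $r_\nu$ equals either $L$ or $\sqrt{\nu L}$,

$$\nu\log\cosh(nb^2)\le c^2\Big(r_\nu\wedge\frac{r_\nu^2}\nu\Big)\le c^2L.$$

By Bernoulli's inequality, $\cosh(nb^2)^\nu\le(1+p/s^2)^{c^2}\le1+x$, where $x=c^2p/s^2$.

For a fixed set $A$ with $|A|\le s$, we have $P\{A\subset S\}=\prod_{i=0}^{|A|-1}\frac{s-i}{p-i}\le(s/p)^{|A|}$. Conditioning on $S'$, we obtain

$$E_0\ell^2\le E(1+x)^{|S\cap S'|}=E\sum_{A\subset S'}x^{|A|}\mathbf 1\{A\subset S\}\le\Big(1+\frac{xs}p\Big)^s\le e^{c^2}\le1+2c^2.$$

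Substituting in (11) shows that the risk is at least $1-c$. $\square$

### 5.3 Form of the rate

**Proof of Lemma 1.** Distribute $\wedge$ over $\vee$ in (5), and use $\mu_1=1\ge\Gamma_{\mathcal H}$. This gives

$$\rho=\Big(1\wedge\frac Ln\Big)\vee\Gamma_{\mathcal H}=1\wedge\Big(\frac Ln\vee\Gamma_{\mathcal H}\Big).$$

Since $\log_+(p/s^2)\le L$, it follows that $(\varepsilon^*)^2\le2s\rho$.

If $L\le1$, then $r_\nu=\sqrt{\nu L}$ for all $\nu$, so $s\rho=s\Gamma_{\mathcal H}\le(\varepsilon^*)^2$. If $L>1$, then $\log_+(p/s^2)\ge L-\log2\ge L/4$, so $(\varepsilon^*)^2\ge s\rho/4$. $\square$

This completes the proof of Theorem 1.

### 5.4 Adaptive upper bound

**Proof of Theorem 2.** We first record that

$$1\le a\le\log(ep)\le p\qquad\text{and}\qquad|\mathscr V_a|\le e^a.$$

The first claim holds because $1\le|\mathscr V_{a'}|\le p$ for every $a'$. For the second we argue as in [9]. The finitely many inequalities that determine $\nu_1,\dots,\nu_p$ survive a small increase of $a$. Hence $\log(e|\mathscr V_a|)=\log(e|\mathscr V_{a'}|)<a'$ for all $a'$ slightly larger than $a$, and we let $a'\downarrow a$.

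*Type I error.* Lemma 2(i) gives $E_0\Lambda_{d,s}=1$. Since $e^{-L_s}\le1\wedge\frac{s^2}{pa}$, summing a geometric series gives $\sum_{s\in\mathscr S}e^{-L_s}\le1+16/3<7$. By Markov's inequality and a union bound,

$$P_0\{\varphi=1\}\le|\mathscr V_a|\,e^{-Ka}\sum_{s\in\mathscr S}e^{-L_s}\le7e^{1-K}.$$

*Type II error: choice of grid point.* Let $f\in\mathcal F_{s^*}$ satisfy $\|f\|_2\ge C\tau_{s^*}$. Take $d\in\mathscr V_a$ with $\nu_{s^*}\le d<2\nu_{s^*}$, and let $s$ be the least element of $\mathscr S$ with $s\ge s^*$. Put $r=L_s\vee\sqrt{dL_s}$. We claim that $sr\le3n\tau_{s^*}^2$.

If $s\le2s^*$, this follows from $L_s\le L_{s^*}$ and $d<2\nu_{s^*}$. Otherwise, the power of two in $[s^*,2s^*)$ lies in $[p]$ but not in $\mathscr S$, which forces $s^*>\sqrt{pa}$ and $s=p$. Then $L_s\le a/p\le1$ and $L_{s^*}\ge pa/(2(s^*)^2)$, so $sr\le\sqrt{dpa}\le2n\tau_{s^*}^2$. This proves the claim.

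Choose $S$ of size $s$ containing the nonzero columns. Since $s^*\mu_{d+1}\le s^*\mu_{\nu_{s^*}}\le\tau_{s^*}^2$, inequality (3) gives

$$\sum_{j\in S}\|m_j\|^2\ge(C^2-1)\,n\tau_{s^*}^2\ge480Ksr.$$

Apply Lemma 2(ii) with $8K$ in place of $K$, noting that $e^{sL_s}\ge2$ as in (10). Except with probability at most $4^{-8K}\le e^{1-K}$,

$$\frac1s\sum_{j\in S}\log W_j\ge16KL_s. \tag{12}$$

*Type II error: active columns.* Write $y_j=\frac s{2p}(W_j-1)$, so that $\log\Lambda_{d,s}=\sum_j\log(1+y_j)$. The function

$$h(x)=s\log\Big(1+\frac s{2p}(e^x-1)\Big)$$

is increasing and convex, with $h(0)=0$. Bernoulli's inequality and $a\ge1$ give

$$h(2L_s)=s\log\Big(1+\frac as+\frac{pa^2}{2s^3}\Big)\ge\log\Big(2+\frac{pa^2}{2s^2}\Big)\ge\frac{L_s}2.$$

If $s\le a$, this display also gives $h(2L_s)\ge\log(2+p/2)\ge\frac12\log(4p)\ge a/2$. If $s>a$, it gives $h(2L_s)\ge s\log(1+a/s)\ge a/2$. In either case, $h(2L_s)\ge(a+L_s)/4$. On the event (12), Jensen's inequality now yields

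$$\sum_{j\in S}\log(1+y_j)=\frac1s\sum_{j\in S}h(\log W_j)\ge h(16KL_s)\ge8K\,h(2L_s)\ge2K(a+L_s).$$

*Type II error: inactive columns.* Since $y_j\ge-1/2$, we have $(1+y_j)^{-1}\le1-y_j+2y_j^2$. For $j\notin S$, Lemma 2(i) gives $E_fy_j=0$ and $E_fy_j^2\le a/(4p)$. Therefore

$$E_f\prod_{j\notin S}(1+y_j)^{-1}\le\Big(1+\frac a{2p}\Big)^p\le e^{a/2}.$$

By Markov's inequality, $\sum_{j\notin S}\log(1+y_j)\ge-Ka$ except with probability at most $e^{(1/2-K)a}\le e^{1-K}$.

When this bound and (12) both hold, $\log\Lambda_{d,s}\ge K(a+L_s)$ and the test rejects. The total risk is at most $9e^{1-K}=\eta$. $\square$
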